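# Optimal Learning of Random Networks of Extensive Width and Growing Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep network with Gaussian weights, and widths comparable to the input dimension $d$, labels $n$ Gaussian inputs. Cui, Krzakala and Zdeborová predicted that, at fixed depth and for $n\propto d$, its Bayes-optimal test error is that of a noisy single-layer model. This has since been proved at fixed depth for $n=o(d^{3/2})$. We let the depth $L$ grow and prove the prediction whenever $L=o(d)$ and $nL=o(d^2)$. The result covers regression and classification, anisotropic inputs and non-smooth activations. Both conditions are sharp: for a shaped ReLU network the prediction fails as soon as $nL\gg d^2$, and at depth proportional to $d$ it fails with linearly many samples. We also obtain closed-form Bayes-optimal errors in regimes where only the lower layers reduce to linear maps plus noise.

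## 1 Introduction

A random neural network is one of the few rich target functions whose best possible test error can be computed. Cui, Krzakala and Zdeborová [1] used the replica method to compute it for a deep target whose widths and sample size are proportional to $d$. They found that the learner sees only the linear part of the target, while everything else acts as Gaussian noise. Camilli, Tieplova, Bergamin and Barbier [3] proved this reduction, extending the one-hidden-layer result of [2].

These works keep the depth fixed. Adding layers adds unknown weights, so one might expect the non-linear part to become ever harder to learn. We determine how far the reduction extends in depth and in sample size, and find that depth can *lower* the number of samples at which it breaks down. The governing quantity is
$$\frac nd\Big(\frac1d+\frac1{k_1}+\dots+\frac1{k_L}\Big),$$
where the $k_\ell$ are the widths.

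**Main contributions**

- We prove a deep Bayes Gaussian equivalence property that is uniform in the depth and can be applied at any intermediate layer (Theorem 3.1).
- We deduce that the Bayes-optimal error is that of the equivalent shallow model whenever $(1+n/d)(1/d+\sum_\ell 1/k_\ell)\to0$ (Theorem 3.2). At extensive width this allows every depth $L=o(d)$ when $n\propto d$, and every $n=o(d^2/L)$ beyond that.
- We show that this range cannot be enlarged, at any depth (Corollary 4.2).
- Past this range we give lower and upper bounds on the error, and cases where they meet in a new closed form (Theorem 4.1 and Corollary 4.3).

### 1.1 Related works

**Bayes-optimal learning.** The single-layer problem with isotropic inputs was solved rigorously in [4]. The closest result to ours is [3]. It assumes fixed depth, isotropic inputs, odd $C^2$ activation and readout functions, and $n=o(k_{\min}^{3/2})$, where $k_{\min}$ is the smallest layer size. The regime $n\asymp d^2$ is studied by the replica method in [5] for shallow quadratic networks and in [6] at fixed depth.

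**Large depth.** The sum of inverse widths is known to govern the fluctuations of a network at initialization [7]. The shaped ReLU of Section 4 is the one analysed in [8]. The works [9, 10] study the posterior of shaped networks as depth, width and sample size grow, by expanding around a kernel limit. They do not compute the Bayes-optimal error for a random deep target.

**Tools.** We use the correlation maps of [11], a strict form of the Schwarz–Pick lemma, Hoeffding's decomposition, the entropic Gaussian Brascamp–Lieb inequality [12], and transport inequalities for log-concave measures [13]. The upper bounds combine the rate–distortion argument of [14] with the classical volume computation for products of Gaussian matrices [15].

## 2 Setting

The inputs are independent copies of $x\sim\mathcal N(0,\Sigma/d)$, with $\operatorname{tr}\Sigma=d$ and $\|\Sigma\|_{\rm op}\le B$. The labels are
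$$
y=f_\star\big(F(x)+\sqrt\Delta\,\xi\big),\qquad F(x)=W_{L+1}h_L(x),\qquad h_\ell=\frac{\sigma_\ell(W_\ell h_{\ell-1})}{\sqrt{k_\ell}},\qquad h_0=x. \tag{1}
$$
The matrices $W_\ell\in\mathbb R^{k_\ell\times k_{\ell-1}}$ have independent $\mathcal N(0,1)$ entries, with $k_0=d$ and $k_{L+1}=1$. We write $\mathcal W$ for the collection of all weights. The letters $z,\xi$ denote standard Gaussian variables or vectors.

For regression, $f_\star$ is the identity and $\Delta>0$. For classification, $f_\star=\operatorname{sign}$ and $\Delta\ge0$. The Bayes-optimal error $\epsilon^{\rm BO}$ is the smallest mean squared error, or misclassification probability, achievable from $n$ samples when the weights are unknown.

We normalise $\mathbb E\sigma_\ell(z)^2=1$. General weight variances, as in [1], are absorbed by rescaling the activations and the labels. Put
$$\alpha=\frac nd,\qquad \tau_\ell=\sum_{j=0}^{\ell}\frac1{k_j}.$$
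Only $B$ and $\Delta$ are fixed. The depth, widths, activations and covariance may all depend on $d$. Unless stated otherwise, limits are taken along any sequence with $n\to\infty$ and $\tau_L\to0$.

For standard Gaussians $z,z'$ with correlation $c$, let $K_\ell(c)=\mathbb E\sigma_\ell(z)\sigma_\ell(z')$. This is a power series whose coefficients are nonnegative and sum to one. Define
$$K_{\le\ell}=K_\ell\circ\dots\circ K_1,\qquad K_{>\ell}=K_L\circ\dots\circ K_{\ell+1},\qquad \lambda_\ell=K_{\le\ell}(0)+K_{\le\ell}'(0).$$
Thus $\lambda_\ell$ is the share of the variance at layer $\ell$ that is affine in the input. Norms of activations are taken in Gaussian $L^2$. Put
$$\kappa_\ell=\mathbb E z\sigma_\ell(z),\qquad \nu_\ell=\|\sigma_\ell-\mathrm{id}\|^2=2(1-\kappa_\ell),\qquad \sigma_{\ell,s}=\frac{\sigma_\ell(\sqrt s\,\cdot)}{\|\sigma_\ell(\sqrt s\,\cdot)\|}.$$
We assume the following for every $\ell$.

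- **(H1)** $\sigma_\ell$ is nondecreasing, $\sigma_\ell(0)=0$, and $|\sigma_\ell(st)|\le s|\sigma_\ell(t)|$ for $s\ge1$.
- **(H2)** $\|\sigma_{\ell,s}-\sigma_\ell\|\le B\sqrt{\nu_\ell}\,|s-1|$ for $|s-1|\le\frac12$.
- **(H3)** $K_{\le \ell}(0)\le1-1/B$.

Condition (H3) excludes collapse to a constant function, and is automatic for odd activations. One value of $B$ covers all networks built from tanh, erf, sign and identity layers, with arbitrary weight variances and arbitrary depth (Appendix A). ReLU networks of fixed depth, and shaped ReLU networks of any depth, are also covered.

Finally, suppose $F$ is a standard Gaussian and the learner is told one of two independent Gaussian summands of $F$, of variance $S$. Its error is
$$
\mathcal E(S)=1+\Delta-S\quad\text{(regression)},\qquad \mathcal E(S)=\frac1\pi\arccos\sqrt{\frac{S}{1+\Delta}}\quad\text{(classification)}. \tag{2}
$$

## 3 Bayes-optimal Error

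### 3.1 Gaussian equivalence at any depth

Cut the network after a layer $\ell\in\{1,\dots,L\}$, which may depend on $d$. Write $h_\ell(x)=H(W_1x)$. The affine part of these features is
$$h^{\rm aff}(x)=H_0+AW_1x,\qquad H_0=\mathbb E_\xi H(\xi),\qquad A=\mathbb E_\xi[H(\xi)\xi^\top].$$
Let $g:\mathbb R^{k_{\ell+1}}\to[-1,1]$ be any measurable function, possibly depending on $W_{\ell+2},\dots,W_{L+1}$. It represents the upper part of the network. For $|v|\le1$, let
$$\Gamma(v)=\mathbb E_\xi\, g\big(W_{\ell+1}v+\sqrt{1-|v|^2}\,\xi\big),$$
and let $\Gamma(v)=0$ otherwise. In words, $\Gamma$ fills the variance missing from $v$ with independent noise.

**Theorem 3.1 (Deep Bayes GEP).** *Fix $\gamma\in(0,1)$. Let $D$ be any random variable with $(1+I(\mathcal W;D)/d)\,\tau_\ell\to0$, and let $x$ be independent of $(\mathcal W,D)$. Then $|h^{\rm aff}(x)|^2-\lambda_\ell\to0$ in probability, and*
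$$\mathbb E\,\Big|\,\mathbb E\big[\Gamma(\gamma h_\ell(x))-\Gamma(\gamma h^{\rm aff}(x))\,\big|\,D,x\big]\Big|\to0 .$$

An observer with $o(d/\tau_\ell)$ nats of information therefore sees the non-affine part of the first $\ell$ layers as fresh Gaussian noise.

The proof, in Appendix B, splits the input into blocks. The observer has only $O(I(\mathcal W;D)/d)$ nats about the contribution of one block to $W_1x$. Two independent values of that contribution have almost orthogonal non-affine effects on the output, except with exponentially small probability. So little information cannot select one of these effects.

### 3.2 Bayes-optimal errors

**Equivalent shallow network.** Put $\rho_0=K_{\le L}(0)$, $\rho=K_{\le L}'(0)$ and $\epsilon_r=1+\Delta-\rho_0-\rho$. Let $\epsilon^{\rm eq}$ be the Bayes-optimal error, from $n$ samples, of the target
$$
y^{\rm eq}=f_\star\big(m_\vartheta(x)+\sqrt{\epsilon_r}\,\xi\big),\qquad m_\vartheta(x)=\sqrt{\rho_0}\,\theta_0+\sqrt\rho\,\theta\cdot x, \tag{3}
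$$
where $\vartheta=(\theta_0,\theta)\sim\mathcal N(0,I_{d+1})$. For odd activations, $\rho_0=0$ and $\rho=\prod_\ell\kappa_\ell^2$, and (3) is the equivalent model of [1].

**Theorem 3.2.** *If $(1+\alpha)\tau_L\to0$, then for both regression and classification*
$$\epsilon^{\rm BO}-\epsilon^{\rm eq}\to0 .$$
*If moreover $\alpha\to\infty$, both errors equal $\mathcal E(\lambda_L)+o(1)$. If $\alpha$ is bounded and $\rho_0=0$, the regression error is asymptotically attained by ridge regression with penalty $\epsilon_r/\rho$.*

**For regression,** suppose that $\rho_0=0$, that $\alpha$ and $\rho$ converge, and that the spectrum of $\Sigma$ converges to $\mu$. Then (3) is Gaussian linear regression. The Marchenko–Pastur equation [16] gives its limiting error as the positive solution of
$$
\epsilon=\epsilon_r+\rho\int\frac{t\,\epsilon}{\epsilon+\alpha\rho\, t}\,d\mu(t). \tag{4}
$$
This is the formula of [1], in the form derived in its Appendix B. At extensive width it thus holds for all $L=o(d)$.

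**For classification,** (3) is a probit model. Its error for $\Sigma=I$ and $\rho_0=0$ is computed in [4].

## 4 Beyond the Equivalent Shallow Network

The features at layer $\ell$ have effective dimension of order $1/\tau_\ell$, and $n$ samples can locate about $\alpha$ directions of the input space. The next theorem compares these two numbers at an arbitrary cut.

**Theorem 4.1.** *Write $K_{>\ell}(c)=\sum_jw_jc^j$ and $p_\ell=\prod_{j\le\ell}\kappa_j^2$.*

*(i) Let $\ell\ge1$. If $(1+\alpha)\tau_\ell\to0$ and $\lim_{c\uparrow1}\liminf_dK_{>\ell}(c)=1$, then*
$$\epsilon^{\rm BO}\ge\mathcal E\big(K_{>\ell}(\lambda_\ell)\big)-o(1).$$

*(ii) Let $\ell\ge0$ and fix $J$. If $\alpha\tau_\ell\to\infty$ and $n\tau_\ell^J\to\infty$, then*
$$\epsilon^{\rm BO}\le\mathcal E\Big(\sum_{j\le J}w_j\,p_\ell^{\,j}\Big)+o(1).$$

For $J=2$, the second condition in (ii) follows from the first, because $\tau_\ell\ge1/d$. For odd activations, $p_\ell=\lambda_\ell$.

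**Corollary 4.2 (The threshold is $n\asymp d^2/L$).** *Let all widths equal $k\asymp d$, and let every activation be the shaped ReLU*
$$\sigma(t)=\frac{t+|t|/\sqrt L}{\sqrt{1+1/L}} .$$
*In (a)–(c), let $L=o(d)$.*

*(a) If $nL/d^2\to0$, then $\epsilon^{\rm BO}-\epsilon^{\rm eq}\to0$.*

*(b) If $nL/d^2\to\infty$, then $\liminf(\epsilon^{\rm eq}-\epsilon^{\rm BO})>0$.*

*(c) If $nL/d^2\to\infty$ and $L=d^{1-o(1)}$, then $\epsilon^{\rm BO}\to\mathcal E(1)$, the error of a learner who knows $F$.*

*(d) For every $\varepsilon>0$ and every small enough fixed $t>0$, the choice $L=\lfloor td\rfloor$, $n=\lfloor d/t^2\rfloor$ gives $\limsup\epsilon^{\rm BO}\le\mathcal E(1)+\varepsilon$. Meanwhile $\liminf\epsilon^{\rm eq}-\mathcal E(1)$ is at least a positive constant independent of $t$.*

*Parts (c) and (d) also hold for the odd network made of $L-1$ identity layers followed by one tanh layer.*

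In (d), a target with order $d^3$ weights is learned almost perfectly from $O(d)$ samples. The next result gives cases where the two bounds of Theorem 4.1 meet.

**Corollary 4.3 (Intermediate plateaus).** *Let the activations be odd, and suppose one of the following.*

*(a) $\alpha=d^{o(1)}$, the cut $\ell$ satisfies the hypotheses of Theorem 4.1(i), and there is $\ell'>\ell$ with $\alpha\tau_{\ell'}\to\infty$ such that layers $\ell+1,\dots,\ell'$ are linear.*

*(b) The depth and activations are fixed, the activations are Lipschitz, and $k_j\asymp d^{\beta_j}$ with $1\ge\beta_1>\dots>\beta_L>0$. Moreover $n\asymp d^{1+\beta}$, with $\beta_{\ell+1}<\beta<\beta_\ell$ for some $1\le\ell<L$.*

*Then*
$$
\epsilon^{\rm BO}=\mathcal E\Big(K_L\circ\dots\circ K_{\ell+1}\big(\kappa_1^2\cdots\kappa_\ell^2\big)\Big)+o(1). \tag{5}
$$

For $\ell=L$, the right side of (5) is the large-$\alpha$ plateau of [1]. As $n$ grows in case (b), the non-linearities become learnable one at a time, starting from the output.

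## Conclusion

The formula of [1] holds far beyond fixed depth. At extensive width, its range is $L\ll d$ and $n\ll d^2/L$, and no larger range works for all networks satisfying (H1)–(H3). We have not computed the error inside the window $n\asymp d^2/L$, nor treated regression with $\Delta=0$. The upper bounds of Section 4 are information-theoretic and make no claim about efficient algorithms.

## Appendix A: Second-order statistics at any depth

Constants $C$ may change from line to line. They never depend on $d$, $n$, the depth or the widths. We pass to subsequences freely, so bounded parameters and Taylor coefficients of correlation maps may be assumed to converge.

**Lemma A.1.** *Take a run of consecutive layers. Let $\tau\le1$ bound the sum of their inverse widths, and let $\mathsf K$ be the composition of their correlation maps. Feed the run two pre-activation vectors, independent of its later weights, whose coordinates are i.i.d. centred Gaussian pairs with variances $s,s'$ and correlation $c$. Call the outputs $h,h'$.*

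*Then $\mathbb E|h|^8\le C(1+s^4)$. For each $c_0<1$ there are $C,\delta_0>0$ such that, if $|c|\le c_0$ and $|s-1|,|s'-1|\le\delta\le\delta_0$,*
$$
\mathbb P\Big(\big||h|^2-1\big|>2\delta\ \text{ or }\ |\langle h,h'\rangle-\mathsf K(c)|>C\delta\Big)\le Ce^{-\delta^2/(C\tau)}. \tag{A.1}
$$
*If $h'$ is instead computed with identity activations, (A.1) holds with $c\prod_j\kappa_j$ in place of $\mathsf K(c)$.*

*Proof.* **A maximal inequality.** Let $|e_0|\le\eta$. Suppose that, up to a stopping time, $e_j=m_j+\zeta_j$ with $m_j$ predictable, and that conditionally on the past
$$
|m_j|\le\max(|e_{j-1}|,\eta),\qquad|\mathbb E\zeta_j|\le\frac C{k_j},\qquad\mathbb E\zeta_j^2e^{t|\zeta_j|}\le\frac C{k_j}e^{Ct^2/k_j}\quad\Big(0\le t\le \frac{k_j}C\Big). \tag{A.2}
$$
The function $\Phi(e)=\cosh(t(|e|-\eta)_+)$ satisfies $|\Phi'|\le t\Phi$, $\Phi''\le t^2\Phi$ and $\Phi(m_j)\le\Phi(e_{j-1})$. Taylor's formula gives
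$$\mathbb E[\Phi(e_j)\mid\text{past}]\le\Phi(e_{j-1})\,e^{C(t+t^2)/k_j}.$$
Take $t=\delta/(C'\tau)$ with $C'$ large. This is admissible because $\tau\ge1/k_j$. By the maximal inequality for nonnegative supermartingales, the stopped process exceeds $\eta+\delta$ in modulus with probability at most $Ce^{-\delta^2/(C\tau)}$.

**One layer.** By (H1), $V_j(s)=\mathbb E\sigma_j(\sqrt sz)^2$ lies between $1$ and $s$. Also, $|\sigma_j(\sqrt sz)|$ lies between $\min(1,|z|)$ and $\max(1,|z|)$ times $|\sigma_j(\sqrt s\operatorname{sign}z)|$. Hence $|\sigma_{j,s}(z)|\le C(1+|z|)$.

Suppose layer $j$ receives squared norms $s,s'$ and cosine $\hat c$. Let $Y$ be the average of $k_j$ independent copies of
$$\big(\sigma_{j,s}(z)^2,\ \sigma_{j,s'}(z')^2,\ \sigma_{j,s}(z)\sigma_{j,s'}(z')\big),$$
where $z,z'$ have correlation $\hat c$. The new squared norms are $V_j(s)Y_1$ and $V_j(s')Y_2$. The new cosine is $Y_3/\sqrt{Y_1Y_2}$, taken to be $0$ if undefined.

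The summands are uniformly subexponential. By Bernstein's inequality, the last two conditions of (A.2) hold for any $\zeta$ that is $O(|Y-\mathbb EY|)$ and within $O(|Y-\mathbb EY|^2)$ of a linear function of $Y-\mathbb EY$.

**Norms.** Apply the maximal inequality to the squared norm minus one, with $\eta=\delta$, stopped when it leaves $[-2\delta,2\delta]$. This controls the norms at all layers at once. For the moment bound, expand the fourth power:
$$\mathbb E(V_j(s)Y_1-1)^4\le(s-1)^4+C\big(1+(s-1)^4\big)/k_j,$$
and iterate.

**Cosines.** We first show that $K_j$ contracts the distance $|\operatorname{artanh}c-\operatorname{artanh}c'|$. Write $K_j(c)=\sum_iq_ic^i$. For $i\ge2$, pairing opposite terms of $\sum_{m<i}c^{2m}$ gives
$$1-c^{2i}-i|c|^{i-1}(1-c^2)\ge(1-c^2)(1-|c|^{i-1})^2\ge(1-|c|)^3 .$$
The variance of $c^i$ under the weights $q_i$ is at least $q_0(1-q_0)(1-|c|)^2$. Therefore
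$$\sum_iq_i(1-c^{2i})\le1-K_j(c)^2-q_0(1-q_0)(1-|c|)^2.$$
We have $1-q_0\ge1/B$ by (H3), and $1-q_1=1-\kappa_j^2\ge\nu_j/2$. Combining these bounds,
$$
\frac{(1-c^2)|K_j'(c)|}{1-K_j(c)^2}\le1-\frac{(1-|c|)^3}{2B}\,\nu_j. \tag{A.3}
$$

Next put $u_s=\sigma_{j,s}-\mathrm{id}$. Since $\sigma_{j,s}$ has unit norm, $\mathbb Ezu_s(z)=-\|u_s\|^2/2$. Thus
$$\mathbb EY_3=\hat c\,\big(1-\tfrac12\|u_s\|^2-\tfrac12\|u_{s'}\|^2\big)+\mathbb Eu_s(z)u_{s'}(z').$$
By (H2), $|\mathbb EY_3-K_j(\hat c)|\le C\nu_j\delta$ as long as both squared norms are within $2\delta$ of $1$.

Let $c_j$ be the deterministic iterates of $c$. Any correlation map $K$ satisfies $|K(c)|\le K(0)+(1-K(0))|c|$. By (H3), the $c_j$ therefore stay a fixed distance from $\pm1$. So do all points near them, and their images under the next map.

Let $\psi$ be a smooth increasing function on $[-1,1]$ that equals $\operatorname{artanh}$ on an interval containing all these points. Put $e_j=\psi(\hat c_j)-\psi(c_j)$, where $\hat c_j$ is the actual cosine. Its predictable part $m_j=\psi(\mathbb EY_3)-\psi(c_j)$ satisfies
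$$|m_j|\le(1-\nu_j/C)|e_{j-1}|+C\nu_j\delta\le\max(|e_{j-1}|,C''\delta).$$
Apply the maximal inequality with $\eta=C''\delta$, stopping when a norm leaves its interval or $|e_j|>\eta+\delta$. This proves (A.1).

If the second path is linear, then $\mathbb EY_3=\hat c(1-\|u_s\|^2/2)=\kappa_j\hat c+O(\nu_j\delta)$, with $\kappa_j=1-\nu_j/2$. The same argument applies with $\psi=\mathrm{id}$. ∎

We use two consequences. First, integrating (A.1) and using the moment bound gives, for $|c|\le c_0$ and $s,s'\le2$,
$$
\mathbb E(|h|^2-1)^2+\mathbb E(\langle h,h'\rangle-\mathsf K(c))^2\le C\big(\tau+(s-1)^2+(s'-1)^2\big). \tag{A.4}
$$
Second, the network output is Gaussian given the last hidden layer. This yields:

**(G)** Feed layer $\ell+1$ finitely many pre-activation vectors as in Lemma A.1, with variances $1+o(1)$ and correlations $c_{ab}+o(1)$ bounded away from $\pm1$. The outputs are asymptotically centred Gaussian, with unit variances and covariances $K_{>\ell}(c_{ab})$.

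**Examples.** For the sign, the identity and leaky ReLUs, $\sigma_{\ell,s}=\sigma_\ell$, so (H2) is trivial. Let $\sigma_\ell(t)\propto\phi(at)$, with $\phi=\tanh$ or $\operatorname{erf}$ and any $a>0$. Since $\phi(t)-t\phi'(t)=O(\min(|t|^3,1))$, we have $\|\partial_s\sigma_{\ell,s}\|\le C\min(a^2,1)$ for $|s-1|\le\frac12$. Since $\phi'''(0)\ne0$, and $\sigma_\ell\to\operatorname{sign}$ as $a\to\infty$, we have $\sqrt{\nu_\ell}\ge\min(a^2,1)/C$. So (H2) holds uniformly in $a$.

## Appendix B: Proof of the Gaussian equivalence

We prove Theorem 3.1. Write $W=W_{\ell+1}$, $\tau=\tau_\ell$ and $\gamma_1=(1+\gamma)/2$. Choose a sequence $\Lambda$ with
$$
\tau/\Lambda\to0,\qquad(1+I(\mathcal W;D)/d)\,\Lambda\to0. \tag{B.1}
$$

### B.1 The smoothed upper network

Condition on $g$. The following facts hold for arguments of $\Gamma$ of norm at most $\gamma_1$, with $C$ depending only on $\gamma$.

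- **(Γ1)** $\nabla_W\Gamma(v)=qv^\top$ for a vector $q$ with $|q|\le C$.
- **(Γ2)** For a subspace $S$ with projection $P_S$, we have $\mathbb E[\Gamma(v)\mid WP_S]=\Gamma(P_Sv)$.
- **(Γ3)** If $u,u'\in S$ and $r,r'\perp S$, then $\mathbb E[\Gamma(u+r)\Gamma(u'+r')\mid WP_S]=\Psi(\langle r,r'\rangle)$. The function $\Psi$ is bounded and $C$-Lipschitz, and depends only on $u,u',WP_S$.

Fact (Γ1) is the gradient bound for Gaussian smoothing of a bounded function. Fact (Γ2) follows by adding variances.

For (Γ3), the two arguments of $g$ are $Wu$ and $Wu'$ plus Gaussian vectors. These have variances $1-|u|^2$ and $1-|u'|^2$, and correlation
$$\frac{\langle r,r'\rangle}{\sqrt{(1-|u|^2)(1-|u'|^2)}}\in[-\gamma_1^2,\gamma_1^2].$$
By Mehler's formula, the expectation is a power series in this correlation, with coefficients whose absolute values sum to at most one. We extend $\Psi$ by constants outside this range. Taking $S=\{0\}$ gives
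$$
\mathbb E_W(\Gamma(v)-\Gamma(v'))^2\le C|v-v'|. \tag{B.2}
$$

### B.2 Splitting the input

Fix an integer $M\ge2$. Rotate so that $\Sigma$ is diagonal. Split the coordinates into $M$ blocks, each carrying a fraction $1/M+O(1/d)$ of the trace. Write $x=(x^1,\dots,x^M)$ and $Z_i=W_1^ix^i$, where $W_1^i$ is the corresponding block of columns. Let $\tilde Z_i$ be fresh $\mathcal N(0,I/M)$ vectors. We call these vectors, and copies of them, *pieces*. For pieces $\zeta,\zeta_1,\dots,\zeta_M$, define
$$H_1(\zeta)=\mathbb E_\xi H\big(\zeta+\sqrt{1-1/M}\,\xi\big)-H_0,$$
$$H_2(\zeta_1,\dots,\zeta_M)=H\Big(\sum_i\zeta_i\Big)-H_0-\sum_iH_1(\zeta_i).$$

An inner product of two vectors of type $H_0$, $H_1$ or $H_2$ is a signed sum of boundedly many averages of terms $\langle H(U),H(U')\rangle$. Given the inputs, $(U,U')$ is a pair as in Lemma A.1. Its variances and covariance are $1$, $1$ and $j/M$, where $j$ counts the shared pieces, up to errors that are $O(d^{-1/2})$ in every $L^p$. Either $j<M$ or $U=U'$.

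Replacing each term by $K_{\le\ell}(j/M)$ gives the *nominal value* of the inner product. With $b_j=K_{\le\ell}(j/M)-K_{\le\ell}(0)$, the nominal values are
$$
|H_0|^2:\ K_{\le\ell}(0),\qquad\langle H_1(\zeta),H_1(\zeta')\rangle:\ b_1\mathbf 1_{\zeta=\zeta'},\qquad\langle H_2,H_2'\rangle:\ b_j-jb_1, \tag{B.3}
$$
and zero for vectors of different types. The last value vanishes when $j\le1$.

We need two bounds on the deviation from the nominal value.

- **(N1)** The deviation is $O(\sqrt\tau)$ in $L^2$. This follows from (A.4) and $\tau\ge1/d$. Inputs outside the range of (A.4) have probability $O(d^{-2})$, and are handled by Cauchy–Schwarz and the moment bound.
- **(N2)** Fix $\varepsilon>0$. Call a block *typical* if $||x^i|^2-1/M|\le\delta$, for a small $\delta=\delta(\varepsilon,M)$. If a single input $x$ is involved and all its blocks are typical, then
$$\mathbb E[(|\text{deviation}|-\varepsilon)_+\mid x]\le C_\varepsilon e^{-1/(C_\varepsilon\tau)}.$$
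This follows from (A.1), Cauchy–Schwarz and Jensen's inequality.

Put $h^{\rm add}=H_0+\sum_iH_1(Z_i)$. We claim that
$$
\limsup\mathbb E|h^{\rm add}-h^{\rm aff}|^2\le1/M. \tag{B.4}
$$
Rescale each $Z_i$ to have variance exactly $1/M$. By (A.4), this changes $H_1(Z_i)$ and $AZ_i$ by $o(1)$ in $L^2$. Given $H$, the vectors $H_1(Z_i)-AZ_i$ are then independent and centred. By the Hermite expansion, each has second moment at most $M^{-2}\mathbb E_\xi|H(\xi)|^2$. This proves (B.4).

Since $|Mb_1-K_{\le\ell}'(0)|\le1/M$, letting $M\to\infty$ gives, in probability,
$$
|H_0|^2-K_{\le\ell}(0)\to0,\qquad|AW_1x|^2-K'_{\le\ell}(0)\to0,\qquad|h^{\rm aff}|^2-\lambda_\ell\to0. \tag{B.5}
$$

### B.3 Resampling one block

For $0\le t\le M$, define
$$v_t=\gamma\big[h^{\rm add}+H_2(Z_1,\dots,Z_t,\tilde Z_{t+1},\dots,\tilde Z_M)\big].$$
Then $v_M=\gamma h_\ell(x)$, and $|v_t|\to\gamma$ in probability by (B.3). We show that, for each $t\ge1$ and any $\chi(D,x)\in[-1,1]$,
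$$
\mathbb E\,\chi(D,x)\big(\Gamma(v_t)-\Gamma(v_{t-1})\big)\to0. \tag{B.6}
$$

Let $\mathcal V$ consist of $x^t$ and all weights other than $W_1^t$. Put $Z=Z_t$ and $\omega=(x^{-t},\tilde Z_1,\dots,\tilde Z_M)$, where $x^{-t}$ collects the other blocks. For $p\in\{t-1,t\}$, write
$$v_p=u+r_p(\omega),\qquad u=\gamma\,(H_0+H_1(Z)).$$
The vector $u$ does not depend on $\omega$. Neither $u$ nor $r_p$ depends on $W$ or $g$.

**Step 1: removing heavy directions.** Let $\Omega_p=\mathbb E_\omega r_pr_p^\top$. For independent $\omega,\omega'$, the vectors $r_p(\omega)$ and $r_p(\omega')$ share at most the piece $Z$, and only inside $H_2$. Their nominal inner product is therefore zero. By (N1), $\mathbb E\|\Omega_p\|_{\rm HS}^2\le C\tau$.

Project $r_p$ onto the orthogonal complement of the span of $u$ and of the eigenvectors of $\Omega_p$ with eigenvalue above $\Lambda$. This removes a mean square of at most $\|\Omega_p\|_{\rm HS}^2/\Lambda+\Lambda$. Then set the result to zero whenever its sum with $u$ has norm above $\gamma_1$. Call the outcome $r_p^\circ$. By (B.1) and the moment bound,
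$$
r_p^\circ\perp u,\qquad\mathbb E_\omega r_p^\circ r_p^{\circ\top}\preceq\Lambda I,\qquad\mathbb E|r_p-r_p^\circ|^2\to0. \tag{B.7}
$$

Fix $\varepsilon>0$. Call $(\mathcal V,Z)$ *good* if $x^t$ is typical, $|u|\le\gamma_1$, and $\mathbb E_\omega|r_p-r_p^\circ|^2\le\varepsilon^2$ for both values of $p$. This has probability $1-o(1)$. Define an element of the Hilbert space $L^2(x^{-t})$ by
$$\Xi(Z)=\mathbf 1_{\rm good}\;\mathbb E_{\tilde Z}\big[\Gamma(u+r_t^\circ)-\Gamma(u+r_{t-1}^\circ)\big].$$
Its norm is at most $2$. By (B.2), (B.7) and Cauchy–Schwarz, the modulus of the left side of (B.6) is at most
$$
\mathbb E\,\big\|\mathbb E[\Xi(Z)\mid D,\mathcal V]\big\|+o(1). \tag{B.8}
$$

**Step 2: near orthogonality.** Let $Z'$ be an independent copy of $Z$ given $\mathcal V$. We claim that, with $C$ independent of $\varepsilon$,
$$
\mathbb P\big(|\langle\Xi(Z),\Xi(Z')\rangle|>C\varepsilon\big)\le C_\varepsilon e^{-1/(C_\varepsilon\Lambda)}. \tag{B.9}
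$$
We may assume both pairs are good. Primes denote objects built from $Z'$. The inner product is a signed sum of the four terms
$$T_{pp'}=\bar{\mathbb E}\,\Gamma(u+r_p^\circ)\,\Gamma(u'+r_{p'}^{\circ\prime}),\qquad p,p'\in\{t-1,t\},$$
and the signs sum to zero. Here $\bar{\mathbb E}$ averages over a common $x^{-t}$ and two independent copies of $\tilde Z$.

In all four terms, the arguments of $H_2$ share exactly $t-1$ pieces. So the four inner products $\langle r_p,r'_{p'}\rangle$ have the same nominal value, say $\bar c$. Atypical $x^{-t}$ have probability $o(1)$. By (N2), Markov's inequality and goodness,
$$
\bar{\mathbb E}\min\big(1,|\langle r_p^\circ,r_{p'}^{\circ\prime}\rangle-\bar c|\big)\le C\varepsilon \tag{B.10}
$$
outside an event of probability $C_\varepsilon e^{-1/(C_\varepsilon\tau)}$.

Now condition on everything except $W$. Let $S=\operatorname{span}(u,u')$ and $\tilde r_p=P_{S^\perp}r_p^\circ$. Since $r_p^\circ\perp u$, this projection removes at most one direction $e\perp u$, which does not depend on $\omega$. By (Γ2), $\Gamma(u+\tilde r_p)$ is the average of $\Gamma(u+r_p^\circ)$ over $We$.

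By (Γ1) and (B.7), the derivative of the map $We\mapsto\Gamma(u+r_p^\circ)\in L^2(\omega)$ has Hilbert–Schmidt norm at most $C\sqrt\Lambda$. The Gaussian Poincaré and concentration inequalities give
$$\|\Gamma(u+r_p^\circ)-\Gamma(u+\tilde r_p)\|_{L^2(\omega)}\le\varepsilon$$
outside probability $Ce^{-\varepsilon^2/(C\Lambda)}$. The same holds for the primed vectors.

Finally, consider $\bar{\mathbb E}\,\Gamma(u+\tilde r_p)\Gamma(u'+\tilde r'_{p'})$ as a function of $WP_{S^\perp}$. Its derivative along a matrix $N$ is at most
$$C\,\bar{\mathbb E}\big(|N\tilde r_p|+|N\tilde r'_{p'}|\big)\le C\sqrt\Lambda\,\|N\|_{\rm HS}.$$
So it lies within $\varepsilon$ of its conditional mean, outside probability $2e^{-\varepsilon^2/(C\Lambda)}$. By (Γ3), this mean is $\bar{\mathbb E}\Psi(\langle\tilde r_p,\tilde r'_{p'}\rangle)$, with the same $\Psi$ in all four terms.

Projecting off $S$ changes the inner products by at most $2\Lambda$ on average. By (B.10), every $T_{pp'}$ is therefore within $C\varepsilon$ of $\Psi(\bar c)$. The signed sum cancels, which proves (B.9).

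**Step 3: the information about one block.** We use the Gaussian Brascamp–Lieb inequality in the following form [12]. Let $P$ be a law on matrices $N$, and let $e$ be a random unit vector with $\mathbb Eee^\top\preceq\eta I$. Let $P_e$ be the law of $Ne$ for fixed $e$. Then, with divergences taken from the standard Gaussian laws,
$$\mathbb E_e\,{\rm KL}(P_e)\le\eta\,{\rm KL}(P).$$
Indeed, Jensen's inequality gives this bound for relative Fisher information, and one integrates it along the Ornstein–Uhlenbeck flow.

Condition on $x^t$ being typical. Then $e=x^t/|x^t|$ satisfies $\mathbb Eee^\top\preceq(C/d)I$. Apply the inequality to the law of $W_1^t$ given $D$ and the other weights. It gives
$$I(Z;D\mid\mathcal V)\le C\,I(\mathcal W;D)/d.$$

Now draw $Z,Z'$ independently from the law of $Z$ given $(D,\mathcal V)$. The divergence of the law of $(\mathcal V,Z,Z')$ from its law in Step 2 is
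$$I(Z;Z'\mid\mathcal V)\le I(Z;D\mid\mathcal V)=o(1/\Lambda).$$
For any event $E$, we have $P(E)\le({\rm KL}(P\|Q)+\log2)/\log(1/Q(E))$. So the event in (B.9) still has probability $o(1)$. Hence
$$\mathbb E\big\|\mathbb E[\Xi(Z)\mid D,\mathcal V]\big\|^2=\mathbb E\langle\Xi(Z),\Xi(Z')\rangle\le C\varepsilon+o(1).$$
Since $\varepsilon$ is arbitrary, (B.8) gives (B.6).

### B.4 End of the proof

Summing (B.6) over $t$ replaces $\Gamma(\gamma h_\ell(x))$ by $\mathbb E_{\tilde Z}\Gamma(v_0)$. Let $v_0'$ use an independent copy of $\tilde Z$. The inner products $\langle v_0,v_0'\rangle$, $\langle v_0,\gamma h^{\rm add}\rangle$ and $|\gamma h^{\rm add}|^2$ all have the same nominal value. By (Γ3) with $S=\{0\}$,
$$\mathbb E_{\tilde Z}\Gamma(v_0)-\Gamma(\gamma h^{\rm add})\to0\quad\text{in }L^2.$$
By (B.2) and (B.4), replacing $h^{\rm add}$ by $h^{\rm aff}$ costs at most $C_\gamma M^{-1/4}+o(1)$. Take $\chi$ to be the sign of the conditional expectation in the theorem, and let $M\to\infty$. ∎

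## Appendix C: Bayes-optimal errors

Write $D_n$ for the data. The labels have bounded fourth moments by Lemma A.1. Moreover $I(\mathcal W;D_n)\le Cn$, because each label carries at most $\log2$ nats in classification and at most $\frac12\log(1+\mathbb EF^2/\Delta)$ in regression.

With $\hat y=\mathbb E[y\mid D_n,x]$, the two Bayes errors are
$$
\mathbb Ey^2-\mathbb E\hat y^2\qquad\text{and}\qquad\tfrac12(1-\mathbb E|\hat y|). \tag{C.1}
$$

**Lemma C.1.** *Let $T$ be independent of the samples given $\mathcal W$, with $I(T;\mathcal W)=o(n)$. Then $\epsilon^{\rm BO}$ is at most the error of any predictor based on $(T,x)$, plus $o(1)$.*

*Proof.* By the chain rule, $\sum_{i\le n}I(T;y_i\mid D_{i-1},x_i)\le I(T;\mathcal W)$. So one of the terms is $o(1)$. For that $i$, Pinsker's inequality shows that revealing $T$ changes the predictive law of $y_i$ by $o(1)$ in expected total variation. By the moment bound, it changes the Bayes error by $o(1)$. Finally, the Bayes error is nonincreasing in the sample size. ∎

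### C.1 Proof of Theorem 4.1(i)

Let $\varphi(y)$ be $y$ clipped to $[-R,R]$, with $R=1$ for classification. Let $g$ be the mean of $\varphi(y)$ given the pre-activation of layer $\ell+1$ and the later weights. Theorem 3.1 applies to $g/R$, with $D=D_n$.

By (G), the outputs produced by $Wh_\ell$ and by $\gamma Wh_\ell+\sqrt{1-\gamma^2|h_\ell|^2}\,\xi$ are asymptotically Gaussian with correlation $K_{>\ell}(\gamma)$. By the hypothesis on $K_{>\ell}$,
$$\lim_{\gamma\uparrow1}\limsup_d\ \mathbb E|g(Wh_\ell)-\Gamma(\gamma h_\ell)|=0.$$
Theorem 3.1 and Jensen's inequality now bound the $L^1$ and $L^2$ norms of $\mathbb E[\varphi(y)\mid D_n,x]$ by those of $\Gamma(\gamma h^{\rm aff})$, up to errors that vanish in the same double limit.

Approximate $\Gamma(\gamma h^{\rm aff})$ by an average over a large fixed number of draws of $\xi$. By (G) and (B.5), the corresponding outputs are asymptotically Gaussian with common correlation
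$$S=K_{>\ell}(\gamma^2\lambda_\ell)\le K_{>\ell}(\lambda_\ell).$$
So $\Gamma(\gamma h^{\rm aff})$ is asymptotically distributed as the conditional mean of $\varphi(y)$ in the Gaussian problem that defines $\mathcal E(S)$. Let $\gamma\uparrow1$, then $R\to\infty$ for regression, and use (C.1). ∎

### C.2 Proof of Theorem 3.2

**The shallow weights.** Take $\ell=L$ and write $a^\top=W_{L+1}$. Put
$$\theta_0=\frac{a\cdot H_0}{|H_0|},\qquad\theta=\frac{W_1^\top A^\top a}{|A^\top a|},$$
using a fixed unit direction if a denominator vanishes. Then $(\theta_0,\theta)$ is exactly standard Gaussian.

By (B.5), $a\cdot AW_1x$ is asymptotically $\mathcal N(0,\rho)$. It also equals $|A^\top a||x|$ times an independent standard Gaussian. Comparing characteristic functions gives $|A^\top a|^2-\rho\to0$ in probability.

Let $\vartheta=\sqrt{1-\delta_d}\,(\theta_0,\theta)+\sqrt{\delta_d}\,\xi$. Choose $\delta_d\to0$ so slowly that $\tau_L\log(1/\delta_d)\to0$, and also $\log(1/\delta_d)=o(\alpha)$ if $\alpha\to\infty$. From now on, $\theta_0$ and $\theta$ denote the components of $\vartheta$. This vector is standard Gaussian, and
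$$a\cdot h^{\rm aff}(x)-m_\vartheta(x)\to0\ \text{ in probability},\qquad I(\mathcal W;\vartheta)\le d\log(1/\delta_d).$$

**One more label.** Let $q(\cdot\mid m)$ be the law of $f_\star(m+\sqrt{\epsilon_r}\xi)$. Let $P_i$ be the law of $y_i$ given $(\vartheta,D_{i-1},x_i)$. We claim that
$$
\max_{i\le n+1}\mathbb E\,\big\|P_i-q(\cdot\mid m_\vartheta(x_i))\big\|_{\rm TV}\to0. \tag{C.2}
$$
Apply Theorem 3.1 with $D=(\vartheta,D_{i-1})$. Take $g(F)$ proportional to the conditional probability, or density, of a given label value. Then let $\gamma\uparrow1$. The discontinuity of $g$ when $\Delta=0$ is harmless, because its arguments are asymptotically standard Gaussian.

This proves (C.2) for classification, and pointwise convergence of the densities in mean for regression. Those densities are uniformly bounded and have bounded expected second moments, so (C.2) follows.

The expected entropies of $P_i$ and $q$ also differ by $o(1)$. For densities, the tails are controlled by $|p\log p|\le Cp^{3/4}$ and Hölder's inequality.

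By passing to subsequences, it suffices to treat $\alpha\to\infty$ and $\alpha$ bounded.

**The case $\alpha\to\infty$.** By (C.2), a learner who is told $\vartheta$ has error $\mathcal E(\lambda_L)+o(1)$, with or without the data. This bounds $\epsilon^{\rm BO}$ from below. Lemma C.1 with $T=\vartheta$ gives the matching upper bound. The same argument applies to the model (3), with $T$ a slightly noisy copy of its weights.

**The case of bounded $\alpha$.** Let $X$ be the matrix of inputs, so that $\mathbb E\|X\|_{\rm op}^4\le C$. Using (C.2) and successive maximal couplings, couple the network labels $Y$ with labels $Y'$ from (3). The two share $(\vartheta,X)$ and differ in $o(n)$ places on average.

Put $m_0=\sqrt{\rho_0}\theta_0$. In both models, the frequency of positive labels is within $o(1)$, in probability, of $\mathbb P_z(m_0+\sqrt{\rho+\epsilon_r}\,z>0)$. Also $\rho+\epsilon_r\ge1/B$. So each data set yields a consistent estimate of $m_0$, which we call $\hat m_0$ and $\hat m_0'$.

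Fix $\eta>0$, and let $q_\eta(y\mid m)=\mathbb Eq(y\mid m+\eta\zeta)$ with $\zeta$ standard logistic. By Prékopa's theorem, $\log q_\eta$ is concave in $m$. Its first two derivatives in $m$ are bounded by $C_\eta$, and $|\log q_\eta|\le C_\eta(1+|y|+|m|)$.

The average of ${\rm KL}(q\|q_\eta)$ tends to zero with $\eta$, uniformly for large $d$. For regression, it is at most $C\eta^2/\Delta$ by convexity. For classification, $q_\eta\ge q/2$, so it is at most a constant times the probability that adding $\eta\zeta$ flips the label.

Let $\pi(m_0,Y)$ be the posterior of $\theta$ under the channel $q_\eta$, given the offset $m_0$. It is $1$-strongly log-concave. So by [13], for any law $\pi'$,
$$
\mathsf W_2^2(\pi',\pi)\le2\,{\rm KL}(\pi'\|\pi)\le\mathbb E_{\pi'}\Big|\nabla\log\frac{d\pi'}{d\pi}\Big|^2, \tag{C.3}
$$
where $\mathsf W_2$ is the Wasserstein distance. We use this twice.

First, the chain rule, (C.2) and the convergence of entropies give
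$$\mathbb E\,{\rm KL}\big(\operatorname{Law}(\theta\mid\theta_0,X,Y)\,\big\|\,\pi(m_0,Y)\big)\le\sum_{i\le n}\mathbb E\,{\rm KL}(P_i\|q_\eta)\le n\big(o_\eta(1)+o(1)\big).$$
The same holds for $Y'$.

Second, changing $(m_0,Y)$ to $(\hat m_0,Y)$, $(m_0,Y')$ or $(\hat m_0',Y')$ changes the gradient of $\log\pi$ by $X^\top c(\theta)$. Here $\mathbb E\sup_\theta|c(\theta)|^4=o(n^2)$, by the bounds on the derivatives of $\log q_\eta$. So these four measures are within $o(d)$ of each other in $\mathbb E\mathsf W_2^2$.

The measures $\pi(\hat m_0,Y)$ and $\pi(\hat m_0',Y')$ depend only on the respective data. By convexity of $\mathsf W_2^2$, we may drop the conditioning on $\theta_0$. Letting $\eta\to0$ gives
$$\mathbb E\,\mathsf W_2^2\big(\operatorname{Law}(\theta\mid X,Y),\operatorname{Law}(\theta\mid X,Y')\big)=o(d).$$

We can thus couple draws $\vartheta_1,\vartheta_2$ from the two posteriors so that $m_{\vartheta_1}(x)-m_{\vartheta_2}(x)\to0$ in $L^2$. By (C.2) with $i=n+1$, the predictor $\hat y$ is the posterior average of the mean of $q(\cdot\mid m_\vartheta(x))$, up to $o(1)$ in $L^2$. In the model (3) this holds exactly.

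The two predictors therefore differ by $o(1)$ in $L^2$. For classification, this uses that $m_\vartheta(x)+\sqrt{\epsilon_r}\xi$ is asymptotically $\mathcal N(0,1+\Delta)$. By (C.1), the errors agree.

**Ridge regression.** For $\rho_0=0$, ridge regression with penalty $\epsilon_r/\rho$ computes the posterior mean in (3). Its estimate of $\theta$ is a linear function of the labels, with operator norm at most $\epsilon_r^{-1/2}$. Since $\mathbb E|Y-Y'|^2=o(n)$, its predictions from $Y$ and from $Y'$ differ by $o(1)$ in $L^2$. By (C.2), its test error on the network is $\epsilon^{\rm eq}+o(1)$. ∎

## Appendix D: Learning beyond the affine part

### D.1 Proof of Theorem 4.1(ii)

Let $F^0$ be the network with the same weights, but with $\sigma_1,\dots,\sigma_\ell$ replaced by the identity. Write $x=(\Sigma/d)^{1/2}z$, and regard both networks as functions of $z$. Let $\Pi_j$ be the projection on Hermite polynomials of degree $j$. Define
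$$\hat F=\sum_{j\le J}p_\ell^{\,j/2}\,\Pi_jF^0,\qquad S=\sum_{j\le J}w_jp_\ell^{\,j}.$$

**The error of $\hat F$.** By the Stone–Weierstrass theorem, the sequence $j\mapsto p_\ell^{j/2}\mathbf 1_{j\le J}$ is a uniform limit of finite linear combinations of the sequences $j\mapsto c^j$, with $0\le c<1$. Moreover $\sum_jc^j\Pi_jF^0(z)$ is the mean of $F^0(cz+\sqrt{1-c^2}\,\xi)$. It is approximated in $L^2$ by a finite empirical average.

Consider finitely many such points, with parameters $c_a$ and independent noises. By Lemma A.1 and (G), the values of $F^0$ at these points and $F(z)$ are asymptotically jointly Gaussian. The covariances are $K_{>\ell}(c_ac_b)$ between distinct points, and $K_{>\ell}(\sqrt{p_\ell}\,c_a)$ with $F(z)$.

It follows that $(F,\hat F)$ is asymptotically Gaussian, with $\operatorname{Cov}(F,\hat F)=\operatorname{Var}\hat F=S$. So $\hat F$, or its sign, has error $\mathcal E(S)+o(1)$. If $S\to0$, the claimed bound is trivial.

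By Lemma C.1, it remains to describe $\hat F$ to any fixed $L^2$ accuracy using $o(n)$ nats.

**Effective rank.** The features of $F^0$ at layer $\ell$ are $Nz$, where
$$N=\frac{W_\ell}{\sqrt{k_\ell}}\cdots\frac{W_1}{\sqrt{k_1}}\,(\Sigma/d)^{1/2}.$$
Let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of $N^\top N$, and put $\tau'=\tau_\ell-1/d$.

A factor $W_j/\sqrt{k_j}$ multiplies the expected Gram determinant of any $i$ vectors by $\prod_{m<i}(1-m/k_j)_+$. The principal $i\times i$ minors of $\Sigma/d$ sum to at most $1/i!$. Those of $N^\top N$ sum to at least $\mu_i^i$. Hence
$$\mathbb E\mu_i\le\Big(\frac{e^{-\tau'i(i-1)/2}}{i!}\Big)^{1/i}\le\frac ei\,e^{-\tau'(i-1)/2}.$$
Fix a large constant $Q$. Let $R=\min(d,\lceil Q/\tau'\rceil)$, with $R=d$ if $\ell=0$. Then
$$R\le CQ/\tau_\ell,\qquad\mathbb E\sum_{i>R}\mu_i\le2e/Q.$$
Let $P$ be the projection on the top $R$ eigenvectors of $N^\top N$. Let $\mathsf E_P$ denote the conditional expectation over $z$ given $Pz$.

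**Reduction to $R$ directions.** Put
$$z'=\tfrac12z+\tfrac{\sqrt3}2\xi,\qquad z''=Pz'+(I-P)\xi.$$
Each is standard Gaussian and independent of the weights, and $\mathbb E|Nz'-Nz''|^2\le C/Q$. Therefore $|Nz''|\to1$. The cosine between $Nz$ and $Nz''$ is close to $\frac12$, with probability close to one when $Q$ is large.

The projection $P$ is independent of the layers above the cut, so Lemma A.1 applies to those layers. Together with Mehler's formula, it gives
$$\sum_j2^{-j}\,\mathbb E\big\|(I-\mathsf E_P)\Pi_jF^0\big\|^2=\mathbb EF^0(z)F^0(z')-\mathbb EF^0(z)F^0(z'')\le o_Q(1)+o(1).$$
Hence $\hat F$ is arbitrarily close to $\mathsf E_P\hat F$ when $Q$ is large.

**Counting.** The function $\mathsf E_P\hat F$ is a polynomial of degree at most $J$ in $R$ orthonormal linear forms. Its norm has a bounded fourth moment. We may therefore replace it by zero when its norm exceeds a large constant.

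Moving the frame of linear forms by $\varepsilon$ in operator norm moves such a polynomial by at most $J\varepsilon$ times its norm, as one sees on its Hermite tensors. Frames lie in a space of dimension $Rd$, and coefficients in a space of dimension at most $(R+1)^J$. At any fixed accuracy, this class thus has a net of log-cardinality
$$C\big(Rd+(R+1)^J\big)=o(n).$$
Apply Lemma C.1 with $T$ the nearest element of the net. ∎

### D.2 Proof of Corollary 4.2

Here
$$K_j(c)=\frac{Lc+\phi(c)}{L+1},\qquad\phi(c)=\frac2\pi\big(\sqrt{1-c^2}+c\arcsin c\big).$$
Conditions (H1) and (H2) are clear. Since $\phi\le1$, we have $1-K_{\le\ell}(0)\ge(1+1/L)^{-L}\ge1/e$, which gives (H3). Also $\tau_\ell\asymp(\ell+1)/d$. Part (a) is now Theorem 3.2.

On $[0,1)$ we have $K_j'\ge L/(L+1)$ and $K_j''\ge2/(\pi(L+1))$. By the chain rule, the coefficient of $c^2$ in $K_{\le L}$ is at least $1/(\pi e^2)$. In particular, $\lambda_L\le1-1/(\pi e^2)$. For every $n$, revealing $\vartheta$ shows that $\epsilon^{\rm eq}\ge\mathcal E(\lambda_L)-o(1)$.

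Suppose $nL/d^2\to\infty$, and cut at
$$\ell=\Big\lfloor L\big/\min\big(\log d,\sqrt{nL/d^2}\big)\Big\rfloor.$$
Then $\alpha\tau_\ell\to\infty$ and $p_\ell\to1$. Moreover $|K_{\le\ell}(c)-c|\le2\ell/L\to0$. So each Taylor coefficient of $K_{>\ell}$ differs by $o(1)$ from that of $K_{\le L}$. Theorem 4.1(ii) with $J=2$ gives
$$\epsilon^{\rm BO}\le\mathcal E\big(\lambda_L+1/(\pi e^2)\big)+o(1).$$
Since $\mathcal E$ is continuous and strictly decreasing on $[0,1]$, this proves (b).

If $L=d^{1-o(1)}$, then $\tau_\ell=d^{-o(1)}$ and every $J$ is admissible. We have $\sum_jjw_j=K_{>\ell}'(1)=1$, so $\sum_{j>J}w_j\le1/J$. Letting $J\to\infty$ gives the upper bound in (c). The lower bound holds because $F(x)$ is asymptotically standard Gaussian.

For the odd network, cut at $\ell=L-1$. Then $p_\ell=1$, the map $K_{>\ell}$ is fixed, and $\lambda_L$ is a constant below $1$. So (c) follows in the same way.

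If the first claim of (d) failed, there would be $t_i\to0$ for which the error exceeds $\mathcal E(1)+\varepsilon$ at arbitrarily large $d$. Choosing such dimensions $d_i$ large enough produces a sequence that contradicts (c). The second claim follows from the bound on $\lambda_L$. ∎

### D.3 Proof of Corollary 4.3

In both cases, the lower bound is Theorem 4.1(i).

In case (a), $K_{>\ell'}=K_{>\ell}$ and $p_{\ell'}=\lambda_\ell$. Since $\tau_{\ell'}\ge1/\alpha=d^{-o(1)}$ eventually, Theorem 4.1(ii) applies at $\ell'$ with every $J$. The hypothesis on $K_{>\ell}$ near $1$ makes $\sum_{j>J}w_j$ uniformly small for large $J$. This gives (5).

In case (b), let $F^0$ be as in D.1. It is determined by the $k_{\ell+1}\times d$ matrix $W_{\ell+1}N$ and the later weights, which together have $O(dk_{\ell+1})$ entries. The depth is fixed and the activations are Lipschitz. So truncating these entries and rounding them to a small enough inverse power of $d$ determines $F^0$, and hence $\hat F$, up to $o(1)$ in $L^2$.

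This description uses $O(d^{1+\beta_{\ell+1}}\log d)=o(n)$ nats. The computation of the error of $\hat F$ in D.1 made no assumption on $n$. Apply Lemma C.1 and let $J\to\infty$. ∎
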